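# The Price of Straggler Resilience in Distributed Sparse Matrix-Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded matrix multiplication recovers $\mathbf A^T\mathbf B$ from any $k=k_Ak_B$ of $n$ workers, but it makes sparse inputs denser. With one block product per worker, tolerating $s=n-k$ stragglers requires a coding weight linear in $s$. We find the optimal work overhead when finer partitions are allowed. We consider linear codes on block-columns, inputs with independent entries of densities $\eta_A\le\eta_B$, and $s\le k$, and we count multiplications of non-zero entries. If $s\gg k_A\log(k/\eta_A)$, the optimal overhead is $\frac kn\cdot\frac{\log(1/\eta_B)}{\log(n/s)}$, up to an arbitrarily small relative error and an additive constant. It is therefore governed by the denser factor alone. For equal densities $\eta$ and $\max(k_A,k_B)\gg\log(2/\eta)$, we determine it within a constant factor for every $s\le k$. If $\mathbf B$ is dense, $k_A\gg1$ and $k_B\gg\log(2/\eta_A)$, it approaches $1+\frac sn(1-\eta_A)$. Our schemes have recovery threshold exactly $k$ for every straggler pattern and use polynomially many blocks.

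## I. Introduction

Large matrix products are routinely divided among many machines, and the slowest machines, the stragglers, then determine the running time. Coding removes this dependence [1]. If each of $n$ workers holds a $1/k_A$ fraction of the columns of $\mathbf A$ and a $1/k_B$ fraction of those of $\mathbf B$ in coded form, polynomial codes recover $\mathbf A^T\mathbf B$ from any $k=k_Ak_B$ workers. This recovery threshold is optimal [2].

For sparse inputs the threshold is not the only concern, since a combination of many sparse blocks is no longer sparse. Das, Ramamoorthy, Love and Brinton [3] measured this effect by the *weight*, the number of blocks that are combined. For matrix-vector multiplication with one coded block per worker and $s=n-k\le k$ stragglers, they showed that the minimum weight is $\lceil k(s+1)/n\rceil$, and they posed the matrix-matrix case as an open direction. In [4] they extended the bound to one block product per worker and met it for a range of parameters. At this weight, very sparse inputs cost as much total work as $(s+1)$-fold replication.

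Two other lines of work are close to ours. The straggler-optimal schemes of [5], [6] use finer partitions and mix uncoded with heavily coded blocks. Sparse random codes [7], [8] have small weight, but their guarantees are probabilistic. Moreover, [7] relaxes the threshold, and [8] improves reliability by giving products to the central node. To our knowledge, the least work needed against *every* straggler pattern has not been determined for matrix-matrix multiplication.

In this work, we formulate that question (Sec. II), prove lower bounds (Sec. III), and construct schemes that meet them (Sec. IV). Under the size conditions in the abstract, which Theorems 1–3 state precisely, the factor $s+1$ is replaced by at most a logarithm of the inverse density. When one factor is dense, the overhead drops to about $1+s/n$. Sec. V compares these results with earlier schemes and lists their limitations.

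The difficulty is that a worker multiplies all of its coded blocks of $\mathbf A$ by all of its coded blocks of $\mathbf B$. Its equations therefore share coefficients, and the Hall-type argument of [3] does not apply to them. We build a single code for $\mathbf A$ that, for each straggler pattern, degenerates into a direct sum of small codes suited to that pattern. Each summand is then handled by matroid intersection.

Several ingredients are borrowed. Supplementing a sparse code with a few dense symbols, and counting uncovered unknowns to get a lower bound, come from fountain codes [9]. Our use of spare blocks resembles cuckoo hashing [10]. The link between generic rank and matroid intersection is classical [11].

## II. Problem Formulation

Let $\mathbf A\in\mathbb R^{t\times r}$ and $\mathbf B\in\mathbb R^{t\times r'}$ have independent entries that are non-zero with probabilities $\eta_A$ and $\eta_B$, where $0<\eta_A\le\eta_B\le1$. Non-zero values have a continuous distribution. There are $n=k+s$ workers, with $k=k_Ak_B$. As in [3], we assume $1\le s\le k$. Put

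$$\sigma=\frac sn\le\frac12,\qquad \lambda=\frac{\ln(1/\eta_B)}{\ln(1/\sigma)},\qquad \xi=\ln\frac{2k}{\eta_A}.$$

A *scheme* splits $\mathbf A$ into $k_A\ell_A$ equal block-columns and $\mathbf B$ into $k_B\ell_B$. We assume the widths are divisible accordingly. Worker $i$ receives $\ell_A$ linear combinations of the former and $\ell_B$ of the latter. Their coefficients are the columns of fixed matrices

$$G_i\in\mathbb R^{k_A\ell_A\times\ell_A},\qquad H_i\in\mathbb R^{k_B\ell_B\times\ell_B}.$$

The worker returns all $\ell_A\ell_B$ products. The *unknowns* are the products of uncoded blocks. The scheme is *straggler-optimal* if the square matrix

$$M_K=[\,G_i\otimes H_i\,]_{i\in K}$$

is invertible for every set $K$ of $k$ workers. Throughout, $K$ denotes such a set.

The cost of a worker is its expected number of scalar multiplications with two non-zero operands. Combining $u$ blocks of density $\eta$ multiplies the density by

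$$\phi_\eta(u)=\frac{1-(1-\eta)^u}{\eta}=\sum_{j=0}^{u-1}(1-\eta)^j\le\min\{u,1/\eta\}.\tag{1}$$

**Definition 1.** Let $\omega_\eta(G)$ be the average of $\phi_\eta(u)$ over the columns of $G$, where $u$ is the number of non-zero entries of the column. The *effective weight* of a scheme is

$$\omega=\max_i\ \omega_{\eta_A}(G_i)\,\omega_{\eta_B}(H_i).$$

Its infimum over all straggler-optimal schemes is denoted by $\omega^*$.

Thus $\omega$ is the largest cost of a worker, divided by a $1/k$ share of the cost of the uncoded product. For $\ell_A=\ell_B=1$ and vanishing densities, it is the weight of [3], [4].

## III. Minimum Effective Weight of Coding

The first bound holds for a larger class. In a *product scheme*, each worker computes any list of products, each of a linear combination of blocks of $\mathbf A$ with a linear combination of blocks of $\mathbf B$. The equations of any $k$ workers must have full rank in the unknowns. Storage and download are unrestricted, and $\omega$ is again the normalized largest cost.

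Let $p(v)=\binom sv/\binom nv$, with $p(v)=0$ for $v>s$. This is the probability that $v$ given workers all lie outside a uniformly random $K$.

**Proposition 1.** For every product scheme and every $\gamma\in(0,1)$,

$$p(v)\le\frac{\omega\eta_B}{\gamma},\qquad\text{where } v=\left\lceil\frac{\omega}{(1-\sigma)(1-\gamma)^2}\right\rceil.$$

*Proof.* Let there be $P$ unknowns, and let a product of two uncoded blocks have unit cost. Each worker then has cost at most $\omega P/k$. Call a product *heavy* if its cost exceeds $\gamma/\eta_B$, and *light* otherwise. Any $K$ has at most $\omega P\eta_B/\gamma$ heavy products. By full rank, at most this many unknowns can be absent from all light products of $K$.

Suppose a light product combines $u$ and $u'$ blocks. Then $1-(1-\eta_A)^u=\eta_A\phi_{\eta_A}(u)\le\gamma$, so (1) gives $\phi_{\eta_A}(u)\ge(1-\gamma)u$. The same holds for $u'$. The number $uu'$ of unknowns in the product is therefore at most $(1-\gamma)^{-2}$ times its cost. Hence an unknown occurs, on average, in light products of at most $v$ workers.

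The function $p$ is non-increasing and convex, since $p(j)-p(j+1)=\binom{n-j-1}{k-1}/\binom nk$ for $0\le j\le s$. By Jensen's inequality, the light products of a random $K$ miss at least $Pp(v)$ unknowns in expectation. ∎

**Corollary 1.** Every product scheme satisfies the following.

(i) For each $\delta>0$ there is a constant $C=C(\delta)$ such that $s\ge C\lambda$ implies $\omega\ge(1-\sigma-\delta)\lambda-C$.

(ii) $\omega=\Omega(1+\min\{s,\lambda\})$.

*Proof.* Take $\gamma\le1/2$, so that $1-\gamma\ge4^{-\gamma}\ge\sigma^{2\gamma}$. If $v\le\gamma s$, then

$$p(v)\ge((1-\gamma)\sigma)^v\ge\sigma^{(1+2\gamma)v}.$$

Since $\omega\le v$ and $\eta_B=\sigma^\lambda$, Proposition 1 gives

$$\lambda\le(1+2\gamma)v+\log_2(v/\gamma)\le(1+3\gamma)v+C_\gamma.$$

So in all cases $v\ge\min\{\gamma s,(\lambda-C_\gamma)/(1+3\gamma)\}$, while $\omega\ge(1-\sigma)(1-\gamma)^2(v-1)$. Small $\gamma$ gives (i). For (ii), take $\gamma=1/2$, and note that $\omega\ge1$ because any $k$ workers compute at least $P$ products. ∎

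When $\mathbf B$ is dense, $\lambda=0$ and a different constraint takes over.

**Proposition 2.** If $k_A\ge2$, then $\omega^*\ge1+\sigma(1-\eta_A)$.

*Proof.* The columns of each $G_i$ are independent. Suppose $k_B+1\le k$ workers hold the same block of $\mathbf A$ uncoded. They produce $(k_B+1)\ell_B$ equations in $k_B\ell_B$ unknowns, so some $M_K$ is singular. Hence at most $k\ell_A$ of the $n\ell_A$ columns have weight one. Every other column contributes at least $\phi_{\eta_A}(2)=2-\eta_A$. Average over the workers and use $\omega_{\eta_B}(H_i)\ge1$. ∎

**Remark 1 (nonlinear encoders).** Suppose worker $i$ multiplies arbitrary functions $f_i(\mathbf A)\in\mathbb R^{t\times r/k_A}$ and $f_i'(\mathbf B)\in\mathbb R^{t\times r'/k_B}$, and each $K$ has a fixed linear decoder that is correct on all inputs. Then the normalized cost is still at least $\omega^*$.

Indeed, each decoder is square and onto. So each returned entry is a non-zero functional $\operatorname{tr}(M^T\mathbf A^T\mathbf B)$, a bilinear form of rank $t\cdot\operatorname{rank}M$. It is also an inner product of length $t$, so $M=gg'^T$. The $t$ entries of the relevant column of $f_i(\mathbf A)$, as functions of $\mathbf A$, must then be a basis for the span of the entries of $\mathbf Ag$. Thus the column determines $g$ up to scale and is at least as dense as $\mathbf Ag$. The same holds for $\mathbf B$, so these vectors define a straggler-optimal linear scheme of no greater cost.

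## IV. Proposed Approach

A *pattern* is a matrix whose entries are zeros or distinct indeterminates. Its rank is the size of a largest matching of rows to columns. A column is *full* if it has no zeros. Different workers always have different indeterminates. It suffices to make each $\det M_K$ a non-zero polynomial, since independent continuous coefficients then work for all $K$ with probability one.

A *scalar code* gives each worker a single column. It is *MDS* if every square matrix formed from its columns is non-singular.

Fix an integer $d\ge3$ and put $h=2d^2+2$. We divide the workers into $m$ groups.

* If $k_A<d^2$, each worker is its own group, so $m=n$.
* Otherwise, groups have $\nu=\lfloor k_A/d\rfloor$ members and $m=\lceil n/\nu\rceil\ge nd/k_A$. The last group is completed with fictitious workers.

In both cases $k_B\le m\le n$. In the second case, a typical block of $\mathbf A$ goes to one worker in every group, and each block of $\mathbf B$ goes to all workers of at least $w$ groups. A typical unknown thus occurs at about $w$ workers. Alg. 1 outlines the construction.

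> **Algorithm 1: Proposed scheme for sparse matrix-matrix multiplication**
>
> **Input:** $n,k_A,k_B,\eta_A,\eta_B$ and integers $d,L,w$.
>
> 1. Give every worker in group $j$ the pattern $H^{(j)}$ of Lemma 2.
> 2. If $k_A<d^2$, let each $G_i$ be one full column. Otherwise use the patterns of Lemma 4.
> 3. Draw all coefficients independently from a continuous distribution and distribute the coded blocks.
>
> **Output:** $\mathbf A^T\mathbf B$, obtained by inverting $M_K$ for the first $k$ workers to finish.

### A. Straggler Resilience Guarantee

We begin with a criterion for the case in which one of the two codes is scalar. For numbers $\theta_{i,a}$, write $\theta_a(J)=\sum_{i\in J}\theta_{i,a}$.

**Lemma 1.** For $i\in K$, let $g_i$ be a $q\times1$ pattern and $H_i$ an $R\times\ell$ pattern, where $k\ell=qR$. Let $\rho_i(Y)$ be the rank of the rows $Y$ of $H_i$. Suppose there are $\theta_{i,a}\ge0$, with $\sum_{a=1}^q\theta_{i,a}=1$ for each $i$, such that

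$$\operatorname{rank}\{g_i:i\in J\}\ge\sum_a\min\{1,\theta_a(J)\}\quad\text{for all }J\subseteq K,\tag{2}$$

$$\sum_{i\in K}\theta_{i,a}\,\rho_i(Y)\ge|Y|\quad\text{for all }a\text{ and all }Y\subseteq[R].\tag{3}$$

Then $\det[g_i\otimes H_i]_{i\in K}\ne0$. Condition (2) holds automatically if the $g_i$ are MDS, or if $\theta_{i,a}=0$ whenever entry $a$ of $g_i$ is zero.

*Proof.* Factor the matrix as $[g_i\otimes I_R]_{i\in K}\cdot\operatorname{diag}(H_i)_{i\in K}$. The Cauchy–Binet formula expands its determinant over $qR$-subsets of $K\times[R]$. Different subsets contribute different monomials. So it suffices to find a $qR$-subset that is independent both in the column matroid of the first factor and in the row matroid of the second.

By Edmonds' theorem [12], the largest common independent set of two matroids has size $\min_X\{r_1(X^c)+r_2(X)\}$, where $r_1,r_2$ are the rank functions. Given $X$, let $X_i=\{b:(i,b)\in X\}$ and $J_b=\{i:(i,b)\notin X\}$. By (2),

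$$r_1(X^c)+r_2(X)\ge\sum_a\Big[\sum_b\min\{1,\theta_a(J_b)\}+\sum_i\theta_{i,a}\rho_i(X_i)\Big].$$

Fix $a$ and put $Y=\{b:\theta_a(J_b)<1\}$. The bracket equals

$$R-|Y|+\sum_i\theta_{i,a}\big(|Y\setminus X_i|+\rho_i(X_i)\big)\ge R-|Y|+\sum_i\theta_{i,a}\rho_i(Y)\ge R.$$

Summing over $a$ gives $qR$, as required.

For the last assertion, the right side of (2) is at most $\min\{q,|J|\}$, which settles the MDS case. In the other case, scale each vector $(\theta_{i,a})_{i\in J}$ down to total $\min\{1,\theta_a(J)\}$. This gives a fractional matching in the pattern, and a bipartite graph has an integral matching at least as large. ∎

We also need two estimates, which are proved in the Appendix. For a subset $T$ of an $R$-element set, write $x=|T|/R$ and $\mu=\min\{x,1-x\}$. A family of random subsets is *$c$-scattered* if, for every $T$ and $u$, any $u$ members all lie in $T$ with probability at most $x^{cu}$. Independent samples of $c$ uniform points have this property. So do disjoint sets of size at least $c$ cut from a random permutation, and unions of independent $c$-scattered families.

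**Claim 1.** For a 2-scattered family of $M$ sets and a fixed $T$, the probability that more than $(x-\mu/4)M$ members lie in $T$ is at most $e^{-\mu M/64}$.

**Claim 2.** Consider a $c$-scattered family of at most $\Gamma R$ sets, where $R\ge200\Gamma n$. Designate at most $2^n$ subfamilies, each of size at most $R$. Assume either

(i) $c=3$ and $x_0=1/200$, or

(ii) $x_0=1-y_0$, with $y_0\le1/4$, $c\ge4\ln(e/y_0)+2$ and $y_0R\ge n+5$.

With probability at least $0.9$, no $T$ with $1\le|T|\le x_0R$ contains $|T|$ members of one designated subfamily.

#### 1) Encoding the denser matrix

Call $\vartheta\in[0,1]^m$ *$L$-spread* if its entries sum to $k_B$ and at most $L$ of them are smaller than $1/d^2$. For $L\le m$, let $\pi(L,w)$ be the probability that a uniformly random $w$-subset of $[m]$ has fewer than $h$ elements outside a fixed $L$-set.

**Lemma 2.** Suppose $h\le w\le m/2$ and $\pi(L,w)\le\eta_B$. There are $k_B\ell\times\ell$ patterns $H^{(1)},\dots,H^{(m)}$, with $\ell$ polynomial in $n$ and $1/\eta_B$, such that

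$$\omega_{\eta_B}(H^{(j)})\le wk_B/m+O(\log w)$$

and their row rank functions satisfy

$$\sum_j\vartheta_j\,\rho_j(Y)\ge|Y|\quad\text{for every }Y\text{ and every }L\text{-spread }\vartheta.\tag{4}$$

*Proof.* Put $y_0=1/(1000w^4)$ and $c=\lceil4\ln(e/y_0)\rceil+2=O(\log w)$. If $k_B\le c$ or $\eta_B\ge1/10$, take $\ell=1$ and full columns. Then $\rho_j(Y)=1$ for non-empty $Y$, and both assertions hold.

Otherwise let $R=k_B\ell$. Each pattern has $\ell_0=\lceil4\eta_B\ell\rceil$ full columns, where $\ell_0\le5\eta_B\ell\le\ell/2$ for $\ell\ge1/\eta_B$. Its other columns, called *sparse*, receive entries in two ways.

* Within each pattern, the sparse columns receive disjoint random $c$-sets of rows.
* Each row independently picks $w$ distinct random groups, and one random sparse column in each.

For a large enough polynomial $\ell$, the following hold together with positive probability.

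(a) Each group is picked by at most $Rw/m+\ell$ rows.

(b) For each $L$-set of groups, at most $2\eta_BR$ rows have fewer than $h$ picks outside it.

(c) The picks of any $u\le y_0R$ rows include at most $2u$ repetitions of earlier picks.

(d) For any $k_B$ groups, each $T$ with $|T|\le(1-y_0)R$ contains at most $|T|$ of their $c$-sets.

Hoeffding's inequality and a union bound give (a) and (b) with probability at least $0.9$. Claim 2(ii) gives (d). For (c), a pick repeats an earlier one with conditional probability at most $wu/((m/2)(\ell/2))\le4wu/R$. So (c) fails with probability at most

$$\sum_{1\le u\le y_0R}\binom Ru\binom{wu}{2u}\Big(\frac{4wu}R\Big)^{2u}\le\sum_{u\ge1}(4e^3w^4y_0)^u<0.1.$$

By (a) and (1), $\omega_{\eta_B}(H^{(j)})\le wk_B/m+c+6$.

It remains to prove (4). We have $\rho_j(Y)=\min\{|Y|,\ell_0+\tau_j(Y)\}$, where $\tau_j(Y)$ is the size of a largest matching from $Y$ to sparse columns of $H^{(j)}$. The number $\tau_j(Y)$ is at least the number of columns whose $c$-set meets $Y$. It is also at least the number of columns of $H^{(j)}$ picked by $Y$.

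*Case $|Y|>y_0R$.* The vector $\vartheta$ is a convex combination of indicators of $k_B$-sets $J$, so it suffices to treat those. If $\rho_j(Y)=|Y|$ for some $j\in J$, we are done. Otherwise (d), applied to the complement $T$ of $Y$, gives $\sum_{j\in J}\rho_j(Y)\ge R-|T|=|Y|$.

*Case $|Y|\le y_0R$.* Let $I=\{j:\rho_j(Y)=|Y|\}$. We may assume $\sum_{j\in I}\vartheta_j<1$, since otherwise (4) is immediate. Choose an $L$-set $\mathcal L$ containing all $j$ with $\vartheta_j<1/d^2$. Then $|I\setminus\mathcal L|<d^2$.

Let $Y'$ consist of the rows of $Y$ with at least $h$ picks outside $\mathcal L$. Each has at least $d^2+2$ picks outside $\mathcal L\cup I$. By (c), these picks reach at least $d^2|Y'|$ distinct columns. Therefore

$$\sum_{j\notin I}\vartheta_j\big(\ell_0+\tau_j(Y)\big)\ge(k_B-1)\ell_0+|Y'|\ge2\eta_BR+|Y'|\ge|Y|,$$

where the last step uses (b). ∎

#### 2) Encoding the sparser matrix

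Assume $k_A\ge d^2$, and define a random scalar code of length $k_A$ as follows. Independently in each group, cut a random permutation of $[k_A]$ into $\nu$ parts of fixed sizes $d$ or $d+1$. This is possible because $\nu\ge d$. The parts are the supports of the columns of that group's workers.

A scalar code of this form is *$K$-good* if there are $\theta_{i,a}\ge0$, for $i\in K$, with three properties:

* they are supported on the non-zero entries of the code;
* $\sum_a\theta_{i,a}=1$ for each $i$;
* for each $a$, the vector of group sums of $\theta_{i,a}$ is $L$-spread.

Given $K$, let $S_a$ be the number of stragglers whose support contains $a$. It is a sum of independent indicators, one per group, with mean at most $(d+1)s/k_A$. Call an integer $L$ *safe* if $\Pr[S_a\ge L]\le e^{-11\xi}$ for all $K$ and $a$. In the other case, $k_A<d^2$, call $L$ safe if $L\ge s$.

**Lemma 3.** Suppose $k_A\ge d^2$, $k_B\ge900\xi$ and $L$ is safe. For each $K$, the random scalar code fails to be $K$-good with probability at most $\beta=\eta_A/(500n)$.

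*Proof.* Let $\theta^0$ spread one unit from each $i\in K$ evenly over its support. Then $\theta^0_a(K)$ is a sum of independent terms in $[0,1]$ with mean $k_B$. By Chernoff's bound, all the numbers

$$z_a=2k_B-\theta^0_a(K)$$

lie within $k_B/4$ of $k_B$, except with probability $2k_Ae^{-k_B/48}$. They sum to $k$, so in that event $\sum_{a\in T}z_a\ge(x-\mu/4)k$ for every $T\subseteq[k_A]$.

The supports are 2-scattered. By Claim 1, every $T$ contains at most $(x-\mu/4)k$ supports from $K$, except with probability

$$2\sum_{u\ge1}k_A^ue^{-uk_B/64}\le4k_Ae^{-k_B/64}.$$

When both events hold, the weighted form of Hall's theorem gives an allocation $\theta^1$ on the supports, with one unit per worker and $\theta^1_a(K)=z_a$.

Put $\theta=(\theta^0+\theta^1)/2$. Then $\theta_a(K)=k_B$, and $\theta_{i,a}\ge1/(2d+2)\ge1/d^2$ on the supports. Each group has exactly one holder of $a$, so the group sums are at most one. That holder is outside $K$ in at most $S_a+1$ groups, where the extra one accounts for fictitious workers. Hence the code is $K$-good if also $S_a<L$ for all $a$. The total failure probability is at most $6k_Ae^{-14\xi}+k_Ae^{-11\xi}\le\beta$. ∎

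An adversary can still defeat any one of these scalar codes. The next lemma serves all sets $K$ at once, at an additive constant cost.

**Lemma 4.** Under the hypotheses of Lemma 3, there are patterns $G_i$, with $\ell_A$ polynomial in $n$ and $1/\eta_A$ and with $\omega_{\eta_A}(G_i)\le d+5$, that have the following property. For every $K$, setting some entries to zero and reordering columns turns $(G_i)_{i\in K}$ into a direct sum of scalar codes, each of which is $K$-good or MDS.

*Proof.* Sample $Q=\lceil n/\beta^2\rceil$ independent scalar codes. By Hoeffding's inequality and a union bound, we can fix them so that, for each $K$, at most $2\beta Q$ are not $K$-good. Place each code on its own *main segment* of $k_A$ rows. This gives every worker $Q$ sparse columns. Call a main segment *bad* for $K$ if its code is not $K$-good.

Add $E=\lceil400\beta Q\rceil$ *shelters*. Each shelter consists of $n$ *spare segments* of $k_A$ rows, one reserved for each worker. Give every worker $nE$ full columns. The number of segments and the number of columns per worker are now both $\ell_A=Q+nE$.

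Each main segment chooses three shelters independently at random. For each worker, its column on that main segment gets one extra entry in its reserved segment of each chosen shelter. Sparse columns now have weight at most $d+4$. Since $nE\le\eta_AQ$, we get $\omega_{\eta_A}(G_i)\le d+5$.

Apply Claim 2(i) with $R=E$ and $\Gamma=1/\beta$, designating the bad segments of each $K$. There are at most $E/200$ of them. By Hall's theorem, we can fix the choices so that, for every $K$, the bad segments can be matched to distinct shelters that they chose.

Now fix $K$, and assign the columns of each $i\in K$ bijectively to segments.

* A sparse column of a good segment stays in that segment.
* A sparse column of a bad segment moves to the segment reserved for $i$ in the matched shelter.
* The $nE$ full columns take the remaining $nE$ segments.

Set each column to zero outside its assigned segment. A good main segment carries its original code. On any other segment, all $k$ columns are full, except possibly one column with a single entry. Such a code is MDS. ∎

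**Proposition 3.** Suppose $k_B\ge900\xi$, $L\le m$ is safe, $h\le w\le m/2$ and $\pi(L,w)\le\eta_B$. With probability one, Alg. 1 is straggler-optimal and has

$$\omega\le(1+5/d)(1-\sigma)w+O(d^2\log w).\tag{5}$$

*Proof.* First let $k_A\ge d^2$. Fix $K$ and specialize the $G_i$ as in Lemma 4. Up to sign, $\det M_K$ becomes a product of determinants $\det[g_i\otimes H_i]_{i\in K}$, one for each segment.

For a $K$-good segment, (4) gives (3), so its determinant is non-zero by Lemma 1. For an MDS segment, apply Lemma 1 with the $\theta$ of any $K$-good code. A product of non-zero polynomials is non-zero, so $\det M_K\ne0$. Moreover,

$$\omega\le(d+5)\big(wk_B/m+O(\log w)\big),\qquad k_B/m\le(1-\sigma)/d,$$

which gives (5).

If $k_A<d^2$, the code for $\mathbf A$ is scalar and MDS. The choice $\theta_{i,a}=1/k_A$ on $K$ is $L$-spread, so Lemma 1 applies. Here $\omega\le k_A(wk_B/n+O(\log w))$, which again gives (5). ∎

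### B. Computational Cost of a Worker Node

We now choose the parameters. In the three theorems below, the upper bounds are attained with $\ell_A,\ell_B$ polynomial in $n$ and $1/\eta_A$, for fixed $\delta$.

**Theorem 1.** For every $\delta>0$ there is a constant $C$ such that, whenever $\eta_A\le\eta_B$ and $Ck_A\ln(2k/\eta_A)\le s\le k$,

$$\left|\,\omega^*-\frac kn\,\lambda\,\right|\le\delta\lambda+C,\qquad\text{where }\lambda=\frac{\ln(1/\eta_B)}{\ln(n/s)}.$$

*Proof.* Since $\lambda\le\xi/\ln2$, the lower bound follows from Corollary 1(i).

For the upper bound, observe that if $L/m\le\sigma^\alpha$, then

$$\pi(L,w)\le\binom wh(L/m)^{w-h}\le\sigma^{\alpha(w-h)-h\log_2w}.$$

Hence $\pi(L,w)\le\eta_B$ for some $w\ge h$ with

$$w=\lambda/\alpha+O_{\alpha,d}(\log(\lambda+2)).\tag{6}$$

Take $d$ large in terms of $\delta$, and then $C$ large in terms of $d$. Note that $k_B\ge s/k_A\ge C\xi$.

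If $k_A<d^2$, let $L=s$. Otherwise let $L=\lceil(d+2)s/k_A\rceil$. Chernoff's bound gives

$$\Pr[S_a\ge L]\le\exp\Big(-\frac{s}{3(d+1)k_A}\Big),$$

so $L$ is safe. In both cases $L/m\le(1+3/d)\sigma\le\sigma^{1-5/d}$.

Choose $w$ by (6) with $\alpha=1-5/d$. Then $w\le m/2$, because $m\ge k_B\ge C\xi$. Proposition 3 yields

$$\omega^*\le\frac{1+5/d}{1-5/d}(1-\sigma)\lambda+O_d(\log(\lambda+2))\le(1-\sigma+\delta)\lambda+C.\qquad∎$$

For equal densities we can cover every $s\le k$, with the loss of a constant factor.

**Theorem 2.** There is an absolute constant $C$ such that, if $\eta_A=\eta_B=\eta$ and $\max\{k_A,k_B\}\ge C\ln(2/\eta)$, then for all $1\le s\le k$,

$$\omega^*=\Theta\left(1+\min\Big\{s,\ \frac{\ln(1/\eta)}{\ln(n/s)}\Big\}\right).$$

*Proof.* The lower bound is Corollary 1(ii). By symmetry, assume $k_A\le k_B$. Since $\xi\le\ln(2/\eta)+2\ln k_B$, a large $C$ makes $k_B/\xi$ as large as we need. Take $d=3$. Every $w$ chosen below is $O(\lambda+1)$, and so is at most $m/2$.

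If $s\le\lambda$, use $L=s+1$, which is always safe, and $w=L+h$, for which $\pi=0$. Then (5) gives $\omega^*=O(s)$.

It remains to prove $\omega^*=O(\lambda+1)$. If $\sigma>4^{-4}$, then $s>k_Ak_B/256$, and Theorem 1 with $\delta=1$ applies. Otherwise put

$$L_0=\frac{44\xi}{\ln(1/\sigma)}\ge44,\qquad L=\big\lceil\max\{\sqrt\sigma\,m,\ L_0\}\big\rceil.$$

For $k_A<9$ we have $L\ge s$. For $k_A\ge9$, the mean of $S_a$ is at most $\frac43\sigma m$, and therefore

$$\Pr[S_a\ge L]\le(4\sqrt\sigma)^L\le\sigma^{L/4}\le e^{-11\xi}.$$

So $L$ is safe.

If $\sqrt\sigma\,m\ge L_0$, then $L/m\le2\sqrt\sigma\le\sigma^{1/4}$, and (6) gives $w=O(\lambda+1)$. If not, then $2k\le2m^2<2L_0^2/\sigma$. Substituting this in the definition of $L_0$ gives $L_0\le44\lambda+88+88\ln L_0$. Thus $L=O(\lambda+1)$, and we take $w=L+h$. In both cases (5) completes the proof. ∎

**Example 1.** Let one tenth of the workers be stragglers. The weight bound of [4] is about $k/10$, and it grows with the system. In the range of Theorem 1, the leading term of $\omega^*$ is $0.9\log_{10}(1/\eta_B)$, whatever the number of workers.

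**Remark 2.** Corollary 1 holds for all product schemes. In the range of Theorem 1, extra storage or download therefore cannot reduce the leading term of the work within that class.

### C. Sparse-by-Dense Multiplication

If $\eta_B=1$, coding $\mathbf B$ costs nothing, and Proposition 2 becomes tight.

**Theorem 3.** For every $\delta>0$ there is a constant $C$ such that, if $\eta_B=1$, $k_A\ge C$ and $k_B\ge C\ln(2/\eta_A)$, then for all $1\le s\le k$,

$$1+\frac sn(1-\eta_A)\ \le\ \omega^*\ \le\ 1+\frac sn(1-\eta_A)+\delta.$$

*Proof.* We prove the upper bound with $3\delta$ in place of $\delta$, assuming $\delta\le1/10$. Write $q=k_B$, $\ell=\ell_A$ and $R=k_A\ell$. Give $\mathbf B$ a scalar code with full columns. Apply Lemma 1 with the roles of the matrices exchanged and $\theta\equiv1/q$. It then suffices that the row rank functions of the $G_i$ satisfy

$$\sum_{i\in K}\rho_i(Y)\ge q|Y|\quad\text{for all }K\text{ and }Y.\tag{7}$$

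*Construction.* Form $\lfloor(1-\delta)q\rfloor$ teams of $k_A$ *plain* workers, and split the rows into $\ell$ segments of size $k_A$. For each team and segment, an independent random bijection gives each team member one row as a column of weight one.

The other workers, at most $s+2\delta k$ in number, are *mixed*. Put $\epsilon=\delta\eta_A/4$ and $\mu_0=\epsilon\delta$. Each mixed worker has $\ell_0=\lceil\epsilon\ell\rceil\le2\epsilon\ell$ full columns. Its remaining columns are supported on disjoint random pairs of rows.

The average of $\omega_{\eta_A}(G_i)$ over the workers is at most

$$1+(\sigma+2\delta)(1-\eta_A+\delta/2)\le1+\sigma(1-\eta_A)+3\delta.$$

Once (7) is established, the direct sum over the $n$ cyclic shifts of the workers is straggler-optimal and gives every worker this average.

*Three properties.* A set $K$ has $k_2\ge\delta k$ mixed workers. Put $q_2=k_2/k_A$. Let $Z_a$ be $q$ minus the number of plain workers of $K$ that hold row $a$, and write $Z(Y)=\sum_{a\in Y}Z_a$. Then $\delta q\le Z_a\le q$ and $Z([R])=q_2R=k_2\ell$.

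For a row set $Y$ with complement $T$, write $y=|Y|/R$, $x=1-y$ and $\mu=\min\{x,y\}$. For large $C$ and a large enough polynomial $\ell$, the following hold together with positive probability.

(a) For all $K$ and all $Y$ with $\mu\ge\mu_0$, we have $Z(Y)\le k_2\ell(y+\mu/6)$.

(b) For all sets of at least $\delta k/2$ mixed workers and all $Y$ with $\mu\ge\mu_0$, at least a fraction $y+\mu/4$ of their pairs meet $Y$.

(c) Every $T$ with $x<\mu_0$ contains at most $\delta q|T|$ pairs.

For (a), Hoeffding's inequality gives

$$\Pr\big[|Z_a-q_2|>q_2/8\big]\le2e^{-\delta^2q/32}\le\delta\mu_0/48.$$

The segments are independent. So with probability at least $0.9$, every $K$ has at most $\delta\mu_0R/24$ such rows. Summing the deviations over the smaller of $Y$ and $T$ gives at most $q_2\mu R(1/8+1/24)$, which proves (a).

For (b), there are at least $\delta qR/4$ pairs. Claim 1 bounds the failure probability by

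$$2^{n+1}\sum_{u\ge\mu_0R}(e/\mu_0)^ue^{-\delta qu/256}<0.1.$$

For (c), there are at most $2qR$ pairs in all. Sets of size $u=xR\ge1$ contribute at most $(e/x)^u(2ex/\delta)^{\delta qu}$ to the failure probability. As $x<\delta^2/4\le1/400$, we have $2ex/\delta\le x^{1/4}$. For $\delta q\ge8$ the contribution is thus at most $(e/400)^u$, and the sum is below $0.01$.

*Verification.* Condition (7) says that the ranks $\rho_i(Y)$ of the mixed workers of $K$ sum to at least $Z(Y)$. Each of these ranks equals $\min\{|Y|,\ell_0+\tau_i(Y)\}$, where $\tau_i(Y)$ counts the worker's pairs that meet $Y$.

* If $y<\mu_0$, the sum is at least $k_2\min\{|Y|,\epsilon\ell\}\ge q|Y|\ge Z(Y)$.
* If $x<\mu_0$, then $|Y|\ge\ell$. By (c), the sum is at least $k_2\ell-\delta q|T|\ge Z(Y)$.

In the remaining case $\mu\ge\mu_0$, let $I$ consist of the mixed workers of $K$ with $|Y|<\ell_0+\tau_i(Y)$. If $|I|\ge q$, the sum is at least $q|Y|$. If $I$ is empty, (b) gives at least $k_2\ell(y+\mu/4)$, which suffices by (a).

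Finally, if $0<|I|<q$, then $|Y|<\ell$, so $\mu=y$. For $k_A\ge15/\delta$, at least $14k_2/15$ mixed workers of $K$ lie outside $I$. By (b) and (a), they contribute at least

$$\tfrac{14}{15}\cdot\tfrac54\,k_2\ell y=\tfrac76\,k_2\ell y\ge Z(Y).\qquad∎$$

**Remark 3 (arbitrary sparsity patterns).** Suppose only that every row of $\mathbf A$ has at most $\eta_Ar$ non-zero entries and every row of $\mathbf B$ at most $\eta_Br'$. Permute the columns of the two matrices independently at random. An entry of a combination of $u$ blocks is then non-zero with probability at most $\min\{u\eta,1\}$, for the corresponding density $\eta$. So the upper bounds of Theorems 1 and 2 hold for each worker's expected cost, in units of $trr'\eta_A\eta_B/k$. The upper bound of Theorem 3 holds with $1+s/n+\delta$.

## V. Comparison with Existing Schemes

Table I lists effective weights at recovery threshold $k$. Its first two rows use $\phi_\eta(u)=\Theta(\min\{u,1/\eta\})$. The second row follows from the weight bound of [4], and from the fact that each block of $\mathbf A$ must reach at least $s+k_B$ workers.

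**Table I.** Effective weight, under the hypotheses of Theorem 2 (left) and Theorem 3 (right).

| Scheme | Both factors of density $\eta$ | $\mathbf A$ of density $\eta$, $\mathbf B$ dense |
|---|---|---|
| Dense codes [2] | $\Theta(\min\{k_A,\frac1\eta\}\min\{k_B,\frac1\eta\})$ | $\Theta(\min\{k_A,\frac1\eta\})$ |
| One product per worker, homogeneous weights [4] | $\Omega(\min\{s,\frac1\eta\})$ | $\Omega(\min\{\frac snk_A,\frac1\eta\})$ |
| Proposed | $\Theta\big(1+\min\{s,\frac{\log(1/\eta)}{\log(n/s)}\}\big)$ | within $\delta$ of $1+\frac sn(1-\eta)$ |

This comparison is asymptotic, and we report no experiments. The constants and the polynomial bounds on the number of blocks are large. Decoding applies the inverse of a matrix of order $k\ell_A\ell_B$. Its cost is independent of $t$, but it exceeds that of scalar codes, and we do not bound the condition number. The lower bounds do not cover general coding along the inner dimension, decoders that depend on the sparsity pattern, or fast matrix multiplication at the workers.

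## VI. Conclusion

For block-column codes in the stated parameter ranges, we determined the work needed to multiply sparse matrices at the optimal recovery threshold under worst-case stragglers. With finer partitions, the overhead is at most logarithmic in the inverse density of the denser factor. If that factor is dense, the overhead approaches $1+\frac sn(1-\eta_A)$.

The sharp constant for $s$ below $k_A\log(k/\eta_A)$ remains open. So does the question of attaining these bounds with well-conditioned, quickly decodable codes.

## Appendix

### A. Proof of Claim 1

We use the generalized Chernoff bound [13]. Suppose that, for every $u$, any $u$ of $M$ events occur together with probability at most $p^u$. Then for $p\le p'\le1$, at least $p'M$ of them occur with probability at most $e^{-MD(p'\|p)}$, where $D$ is the binary relative entropy.

The claim is trivial if $\mu=0$. Otherwise take $p=x^2$ and $p'=x-\mu/4$. Then $p'-p\ge\mu/4$, and $v(1-v)\le2\mu$ for $v\in[p,p']$. Hence

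$$D(p'\|p)=\int_p^{p'}\frac{p'-v}{v(1-v)}\,dv\ge\frac{(p'-p)^2}{4\mu}\ge\frac\mu{64}.\qquad∎$$

### B. Proof of Claim 2

We take a union bound over $u=|T|=xR$.

For $u\le n$, choose the $u$ members from the whole family. The contribution is at most $(e^2\Gamma x^{c-2})^u\le(e^2/200)^u$.

For $u>n$, the contribution is at most $2^n\binom Ru^2x^{cu}$. If $x\le\min\{x_0,1/2\}$, then $x^{c-2}\le1/200$ under either hypothesis, so this is at most $(e^2/100)^u$. The terms so far sum to less than $0.08$.

Under (ii), there remain the values $x=1-y>1/2$ with $y\ge y_0$. Here $\binom Ru\le(e/y)^{yR}$ and $x^{cu}\le e^{-cyR/2}$, so the contribution is at most $2^ne^{-yR}$. Since $yR\ge n+5$, these terms sum to less than $0.02$. ∎
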